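\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand\E{\mathbb{E}}
\newcommand\KL{\mathrm{KL}}
\newcommand\F{\mathcal{F}}
\newcommand\M{\mathcal{M}}
\newcommand\N{\mathcal{N}}
\newcommand\R{\mathcal{R}}
\newcommand\Rhat{\hat{\mathcal{R}}}
\newcommand\Cost{\mathrm{Cost}}
\newcommand\Rem{\mathrm{Rem}}
\newcommand\PD{\mathrm{PD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bayes meets Gumbel at the Meta Level:\\ the Exact Price of Variational Inference in Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In PAC-Bayesian meta-learning, a prior is learned from $T$ tasks, with $n$ observations each, so as to minimize the PAC-Bayes objective of a new task. Riou, Alquier and Ch\'erief-Abdellatif proved fast rates when the tasks are solved by exact Gibbs posteriors, and asked what happens with variational approximations. We determine the minimax cost of learning the prior in that case, including its constant. With Gaussian posteriors at inverse temperature $\alpha n$, the cost of competing with the best of $M$ priors is asymptotically
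\[
\frac{1}{\alpha n}\,\min_{0<\eta<1}\left\{\frac{(\log M)/T+\log\Gamma(1-\eta)}{\eta}-\gamma\right\},
\]
where $\gamma$ is Euler's constant. For $T\gg\log M$, this is $\sqrt{2\zeta(2)(\log M)/T}\,/(\alpha n)$. Mean-field posteriors in high enough dimension have the same cost, and no variational family has a larger one. The upper bound is attained by a Poisson--Dirichlet mixture of priors. The lower bound holds for all meta-learners and uses tasks with Gumbel losses. We also identify the smallest remainder with which a rate $1/T$ can hold with leading constant one. At a constant meta-level temperature, it is of order $1/n^2$.
\end{abstract}

\noindent\textbf{Keywords:} meta-learning, PAC-Bayes bounds, variational approximations, minimax lower bounds, Gumbel distribution, Poisson--Dirichlet distribution.

\section{Introduction}

A learner who has solved many related problems should need fewer data to solve the next one. Meta-learning makes this expectation precise by assuming that tasks are drawn from a common environment \citep{baxter}. In its Bayesian form, the experience gained on past tasks is stored in a prior. A within-task algorithm turns this prior and a small sample into a posterior, while a meta-level algorithm chooses the prior.

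PAC-Bayes theory provides one objective for both levels, namely the empirical risk of the posterior plus its divergence from the prior \citep{pentina,amit,rothfuss}. Within a task, its minimizer is the Gibbs posterior. This distribution can rarely be computed, so the minimization is usually restricted to a variational family, such as Gaussian or product distributions. The effect of this restriction on one task is well studied \citep{alquier}. We study its effect on the number of tasks needed to learn the prior.

\section{Approach and Contributions}

Our starting point is the work of \citet{riou}. They treat the optimal value of the within-task objective as a loss function of the prior. For exact Gibbs posteriors, they show that this loss satisfies Bernstein's condition. They deduce an excess risk bound with a meta-level term $\KL(\Pi\Vert\Lambda)/(\beta T)$, where $\Pi$ and $\Lambda$ are distributions on priors and $\beta$ is a constant. They leave the variational case open.

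Their bound multiplies the term of the best prior by a factor of at least $2$. The resulting slack is typically of order $1/n$ or more and does not decrease with $T$. To isolate the cost of learning the prior, we consider inequalities with leading constant one. Writing $\R(\pi)$ for the expected objective of a prior $\pi$, we ask for which pairs $(\beta,\Rem)$ some learned prior $\hat\pi$ satisfies
\begin{equation}\label{eq:goal}
\E[\R(\hat\pi)]\le\inf_{\Pi}\left\{\E_{\pi\sim\Pi}[\R(\pi)]+\frac{\KL(\Pi\Vert\Lambda)}{\beta T}\right\}+\Rem .
\end{equation}

The answer comes from the way a posterior responds to a mixture of priors. The Gibbs posterior collects the \emph{sum} of the weighted evidences of the components. A Gaussian posterior cannot cover two distant components, so it collects only their \emph{maximum}. The problem is therefore governed by max-stable distributions, and these provide both the best algorithm and the hardest environment.

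\vspace{0.2cm}
\noindent\textbf{Overview of the paper:}
\begin{itemize}
\item Section~\ref{sec:def} defines the cost of learning the prior and recalls the case of exact posteriors.
\item Section~\ref{sec:main} proves \eqref{eq:goal} for every variational family and every $\beta<\alpha n$, with
\[
\Rem=\frac1\beta\log\Gamma\Big(1-\frac{\beta}{\alpha n}\Big)-\frac{\gamma}{\alpha n}.
\]
It then shows that, for families that cannot cover two distant priors at once, no meta-learner improves this remainder by more than a factor $1-O(1/n)$, as long as $\beta/(\alpha n)$ stays away from $1$. The exact minimax cost for $M$ concurrent priors follows from the same two bounds.
\item Section~\ref{sec:appli} applies the lower bound to point-mass, mean-field and Gaussian posteriors, and to a continuous class of Gaussian priors.
\item Section~\ref{sec:disc} compares these results with earlier work and gives the origin of the tools.
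\end{itemize}

Our lower bounds concern $\R$, the loss for which \citet{riou} prove Bernstein's condition. They are not lower bounds on the prediction risk. Our upper bounds apply to both.

\section{Problem Definition and Notations}\label{sec:def}

We use the setting of \citet{riou}. Task distributions $P_1,P_2,\dots$ on a space $\mathcal Z$ are drawn independently from an environment $\mathcal P$. Task $t$ comes with an i.i.d.\ sample $\mathcal S_t=(Z_{t,1},\dots,Z_{t,n})$ from $P_t$. Given a loss $\ell:\mathcal Z\times\Theta\to[0,C]$, we set
\[
R_{P_t}(\theta)=\E_{Z\sim P_t}[\ell(Z,\theta)],\qquad
\hat R_t(\theta)=\frac1n\sum_{i=1}^n\ell(Z_{t,i},\theta),\qquad
R^*_{P_t}=\inf_\theta R_{P_t}(\theta).
\]
Fix $\alpha>0$ and a family $\F$ of probability distributions on $\Theta$. The meta-level loss of a prior $\pi$ and its expectation are
\begin{equation}\label{eq:loss}
\Rhat_t(\pi)=\inf_{\rho\in\F}\left\{\E_{\theta\sim\rho}[\hat R_t(\theta)]+\frac{\KL(\rho\Vert\pi)}{\alpha n}\right\},
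\qquad \R(\pi)=\E_{P_t}\E_{\mathcal S_t}[\Rhat_t(\pi)].
\end{equation}
Throughout, $B=\alpha nC$ is the range of $\alpha n\hat R_t$.

\subsection{Assumptions and the cost of learning the prior}

Let $\M$ be a set of candidate priors. We assume that $\inf_{\rho\in\F}\KL(\rho\Vert\pi)<\infty$ for each $\pi\in\M$, so that $\Rhat_t$ is finite on $\M$. If $\M\subseteq\F$, then $0\le\Rhat_t\le C$ on $\M$. As usual, the functions that we integrate are assumed to be measurable.

A \emph{meta-learner} is a possibly randomized map from $(\mathcal S_1,\dots,\mathcal S_T)$ to a prior $\hat\pi$. It knows everything except $\mathcal P$, and $\hat\pi$ may be any probability distribution on $\Theta$. The minimax cost of learning the prior is
\[
\Cost_T(\M,\F)=\sup_{\ell}\ \inf_{\hat\pi}\ \sup_{\mathcal P}\left\{\E[\R(\hat\pi)]-\inf_{\pi\in\M}\R(\pi)\right\},
\]
where the first supremum is over all observation spaces and all losses with values in $[0,C]$. Both terms use the same family $\F$. The cost therefore contains no approximation error between $\F$ and the Gibbs posterior. It is nonincreasing in $T$ and nondecreasing in $\M$.

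\subsection{Learning in isolation and learning with exact posteriors}\label{sec:exact}

Suppose that the infimum in \eqref{eq:loss} is attained at $\rho_t(\pi)$. Let
\[
\mathcal E(\pi)=\E_{P_t}\E_{\mathcal S_t}\E_{\theta\sim\rho_t(\pi)}[R_{P_t}(\theta)],\qquad \mathcal E^*=\E_{P_t}[R^*_{P_t}].
\]
The tasks satisfy \emph{Bernstein's condition} with constant $c$ if each $R_{P_t}$ has a minimizer $\theta_t^*$ such that
\[
\E_{Z\sim P_t}\big[(\ell(Z,\theta)-\ell(Z,\theta_t^*))^2\big]\le c\,\big(R_{P_t}(\theta)-R^*_{P_t}\big)\qquad\text{for all }\theta.
\]
Under this condition and for $\alpha=1/(c+C)$, Theorem~1 of \citet{riou} gives, for every $\F$ and $\pi$,
\begin{equation}\label{eq:isolation}
\mathcal E(\pi)-\mathcal E^*\le2\,\big(\R(\pi)-\mathcal E^*\big).
\end{equation}
We use this inequality only in Corollary~\ref{cor:risk}.

When $\F$ contains all distributions, $e^{-\alpha n\Rhat_t(\pi)}=\E_{\theta\sim\pi}[e^{-\alpha n\hat R_t(\theta)}]$ is linear in $\pi$. The meta-level loss is then a logarithmic loss. The classical progressive mixture rule \citep{barron,catoni,audibert} gives \eqref{eq:goal} with $\beta=\alpha n$ and $\Rem=0$. For $M$ priors, the cost is thus at most $(\log M)/(\alpha nT)$. This is the benchmark for the results below.

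\section{Main Results}\label{sec:main}

Since $\pi$ denotes a prior, we write $\zeta(2)=\sum_{i\ge1}i^{-2}\approx1.645$. For $0\le\eta<1$ and $r\ge0$, define
\[
\phi(\eta)=\log\Gamma(1-\eta)-\gamma\eta,\qquad
\Psi(r)=\inf_{0<\eta<1}\frac{r+\phi(\eta)}{\eta}.
\]
The function $\phi$ is the log-moment generating function of a centered standard Gumbel variable. Appendix~\ref{app:formulas} shows that
\begin{gather}
\frac{\zeta(2)\eta^2}{2}\le\phi(\eta)\le\frac{\zeta(2)\eta^2}{2(1-\eta)},\label{eq:phi}\\
\max\Big\{\sqrt{2\zeta(2)r},\,r\Big\}\le\Psi(r)\le\sqrt{2\zeta(2)r}+r.\label{eq:Psi}
\end{gather}

\subsection{A substitute for Bernstein's condition at the meta level}

Let $\Pi$ be a distribution on $\M$ and let $0<\eta<1$. Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $\pi_1,\pi_2,\dots$ be i.i.d.\ with law $\Pi$. We denote by $\PD_\eta(\Pi)$ the law of the random prior
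\begin{equation}\label{eq:PD}
\pi=\frac1W\sum_{j\ge1}\xi_j^{-1/\eta}\,\pi_j,\qquad W=\sum_{j\ge1}\xi_j^{-1/\eta}.
\end{equation}
The sum $W$ is almost surely finite because $\xi_j/j\to1$. The weights follow the Poisson--Dirichlet distribution with parameters $(\eta,0)$ \citep{pitman}. This construction interpolates between drawing one prior from $\Pi$, as $\eta\to0$, and averaging over $\Pi$, as $\eta\to1$.

\begin{lemma}\label{lem:PD}
Let $0<\eta<1$ and $\beta=\eta\alpha n$. For every family $\F$, every $\Pi$ and every sample $\mathcal S_t$,
\[
\E_{\pi\sim\PD_\eta(\Pi)}[\Rhat_t(\pi)]\le-\frac1\beta\log\E_{\pi\sim\Pi}\big[e^{-\beta\Rhat_t(\pi)}\big]+\frac{\phi(\eta)}{\beta}.
\]
\end{lemma}

\begin{proof}
If $\pi\ge q\pi'$ as measures, then $\KL(\rho\Vert\pi)\le\KL(\rho\Vert\pi')+\log(1/q)$ for every $\rho$. Applying this to each component of \eqref{eq:PD} gives
\begin{equation}\label{eq:twopart}
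\beta\Rhat_t(\pi)\le\log\Big(\inf_{j}\ \xi_je^{\beta\Rhat_t(\pi_j)}\Big)+\eta\log W.
\end{equation}
We compute the expectations of the two terms with the marking theorem and Campbell's formula for Poisson processes \citep{kingman}.

Let $m=\E_{\pi\sim\Pi}[e^{-\beta\Rhat_t(\pi)}]\in(0,1]$. The number of indices $j$ with $\xi_je^{\beta\Rhat_t(\pi_j)}\le x$ is Poisson with mean $mx$. The infimum in \eqref{eq:twopart} is therefore exponential with rate $m$, and its logarithm has mean $-\gamma-\log m$.

Next, let $X$ be a standard exponential variable independent of $W$. For $x>0$,
\[
\mathbb P(X/W>x)=\E[e^{-xW}]=\exp\Big(-\int_0^\infty\big(1-e^{-xs^{-1/\eta}}\big)ds\Big)=\exp\big(-\Gamma(1-\eta)x^\eta\big).
\]
Hence $\Gamma(1-\eta)(X/W)^\eta$ is standard exponential, and $\log W$ is integrable. Taking expected logarithms gives $\log\Gamma(1-\eta)-\eta\gamma-\eta\E[\log W]=-\gamma$. Thus $\eta\E[\log W]=\phi(\eta)+\gamma$. Adding the two expectations proves the lemma.
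\end{proof}

\subsection{PAC-Bayes bound for any variational family}

Fix a distribution $\Lambda$ on $\M$ and $0<\beta<\alpha n$, and put $\eta=\beta/(\alpha n)$. For $0\le s\le T$, let
\[
\Pi_s(d\pi)\propto\exp\Big(-\beta\sum_{t=1}^s\Rhat_t(\pi)\Big)\Lambda(d\pi).
\]
Our meta-learner draws $s$ uniformly from $\{0,\dots,T\}$ and then draws $\hat\pi\sim\PD_\eta(\Pi_s)$. The next result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every family $\F$ and every environment, this meta-learner satisfies
\[
\E[\R(\hat\pi)]\le\inf_\Pi\left\{\E_{\pi\sim\Pi}[\R(\pi)]+\frac{\KL(\Pi\Vert\Lambda)}{\beta(T+1)}\right\}+\frac1\beta\,\phi\Big(\frac{\beta}{\alpha n}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:risk}
Under the conditions of \eqref{eq:isolation}, the choice $\beta=\alpha n/2$ gives, for every $\F$,
\begin{multline*}
\E[\mathcal E(\hat\pi)]-\mathcal E^*\le2\inf_\Pi\Bigg\{\E_{\pi\sim\Pi}\E_{P\sim\mathcal P}\inf_{\rho\in\F}\left[\E_{\theta\sim\rho}[R_P(\theta)]-R_P^*+\frac{\KL(\rho\Vert\pi)}{\alpha n}\right]\\
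+\frac{2\,\KL(\Pi\Vert\Lambda)}{\alpha n(T+1)}\Bigg\}+\frac{1.14}{\alpha n}.
\end{multline*}
\end{corollary}

\begin{proof}
Combine \eqref{eq:isolation} with Theorem~\ref{thm:upper}. Then bound $\R(\pi)$ by moving the expectation over the sample inside the infimum, and use $4\phi(1/2)<1.14$.
\end{proof}

\begin{remark}
When $\M\subseteq\F$, only a few components of \eqref{eq:PD} are needed. Since $0\le\Rhat_t\le C$ on $\M$, an index with $\xi_j>\xi_1e^{\beta C}$ never attains the infimum in \eqref{eq:twopart}. Removing these indices and renormalizing decreases $W$, so the results above still hold. The expected number of remaining components is $1+\E[\xi_1](e^{\beta C}-1)=e^{\beta C}$. This is at most $e$ when $\beta\le1/C$, as in \citet{riou}.
\end{remark}

\subsection{A lower bound from Gumbel tasks}

The lower bound applies when no member of $\F$ can cover two candidate priors at once.

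\begin{definition}\label{def:sep}
A set $\M=\{\pi_1,\dots,\pi_M\}\subseteq\F$ is \emph{$\varepsilon$-separated} for $\F$ if there are disjoint measurable sets $A_1,\dots,A_M\subseteq\Theta$ such that
\[
\pi_k(A_k)\ge1-\varepsilon\quad\text{for all }k,
\qquad
\min_k\sum_{j\ne k}\rho(A_j)\le\varepsilon\quad\text{for all }\rho\in\F.
\]
The family $\F$ is \emph{separating} if it has such a set for every $M\ge2$ and every $\varepsilon>0$.
\end{definition}

Section~\ref{sec:appli} shows that Gaussian families are separating in every dimension. Given an $\varepsilon$-separated set, take $\mathcal Z=\mathbb R^M$ and
\begin{equation}\label{eq:hard}
\ell(z,\theta)=C-\frac1{\alpha n}\sum_{k=1}^Mh(z_k)\mathbf 1\{\theta\in A_k\},
\qquad h(g)=\min\big\{\log(1+e^{g+B/2}),\,B\big\}.
\end{equation}
The function $h$ is nondecreasing and $1$-Lipschitz, with values in $[0,B]$. Hence $0\le\ell\le C$. Our tasks are point masses $P_t=\delta_z$, so an environment is a distribution $Q$ of $z$. These tasks are noiseless and satisfy Bernstein's condition with $c=C$. The gain of a prior $\pi$ on the task $\delta_z$ is
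\[
U(\pi,z)=B-\alpha n\Rhat_t(\pi)=\sup_{\rho\in\F}\Big\{\sum_kh(z_k)\rho(A_k)-\KL(\rho\Vert\pi)\Big\}.
\]

\begin{lemma}\label{lem:max}
For every $k$ and $z$, we have $U(\pi_k,z)\ge h(z_k)-\varepsilon B$. For every prior $\pi$ on $\Theta$, there is a probability vector $w=w(\pi)$ such that, for all $z$,
\[
U(\pi,z)\le h(G_w(z))+\varepsilon B,\qquad\text{where }G_w(z)=\max_k\,(z_k+\log w_k).
\]
If $z_1,\dots,z_M$ are independent standard Gumbel variables, then $G_w(z)$ is standard Gumbel for every $w$.
\end{lemma}

\begin{proof}
For the first claim, take $\rho=\pi_k$.

For the second, let $w_k=\pi(A_k)$ for $k\ge2$ and $w_1=1-\sum_{k\ge2}w_k\ge\pi(A_1)$. Fix $\rho\in\F$, and let $k$ attain the minimum in Definition~\ref{def:sep}. The Donsker--Varadhan inequality \eqref{eq:DV} gives
\[
\sum_jh(z_j)\rho(A_j)-\KL(\rho\Vert\pi)\le\varepsilon B+h(z_k)\rho(A_k)-\KL(\rho\Vert\pi)
\le\varepsilon B+\log\big(1+w_k(e^{h(z_k)}-1)\big).
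\]
Since $w_k\le1$,
\[
w_k(e^{h(z_k)}-1)\le\min\big\{w_ke^{z_k+B/2},\,e^B-1\big\}\le e^{h(G_w(z))}-1.
\]
This proves the second claim.

Finally, $\mathbb P(G_w(z)\le x)=\prod_k\exp(-w_ke^{-x})=\exp(-e^{-x})$.
\end{proof}

Thus, under Gumbel tasks, no prior has an expected gain exceeding that of a single candidate by more than $2\varepsilon B$. In particular, mixing the candidates brings no benefit. We then tilt one unknown coordinate of $z$, as strongly as possible without letting $T$ tasks reveal it. This gives the following result, proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\M$ be a set of $M\ge2$ priors that is $\varepsilon$-separated for $\F$. Put $r=(\log M)/T$ and $\tau=\min\{T,\log M\}^{-1/6}$. Then
\[
\Cost_T(\M,\F)\ge\frac{\Psi(r)}{\alpha n}\left(1-6\tau-\frac{12(1+\Psi(r))}{B}\right)-2\varepsilon C.
\]
The bound already holds for the loss \eqref{eq:hard} and noiseless tasks.
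\end{theorem}

\subsection{The best possible fast-rate bound}

Let $\Rem^*(\beta)$ be the infimum of the numbers $\Rem$ with the following property: for every $T$, every loss with values in $[0,C]$, every finite $\M$ and every $\Lambda$, some meta-learner satisfies \eqref{eq:goal} in all environments. The next theorem is proved in Appendix~\ref{app:rem}.

\begin{theorem}\label{thm:rem}
Let $\F$ be separating. If $\eta=\beta/(\alpha n)\in(0,1)$, then
\[
\left(1-\frac{48}{(1-\eta)^2\,\alpha nC}\right)\frac{\phi(\eta)}{\beta}\ \le\ \Rem^*(\beta)\ \le\ \frac{\phi(\eta)}{\beta}.
\]
If $\beta\ge\alpha n$ and $\alpha nC>100$, then $\Rem^*(\beta)\ge\dfrac{\log(\alpha nC)-7}{4\alpha n}$.
\end{theorem}

For fixed $\alpha$, $\beta$ and $C$, this gives
\[
\Rem^*(\beta)=\frac{\zeta(2)\,\beta}{2\alpha^2n^2}\,\big(1+O(1/n)\big).
\]
The meta-level term of \citet{riou} therefore survives variational inference with leading constant one, up to a remainder of order $1/n^2$ that cannot be removed. That term can be reduced to order $1/(nT)$, at the price of a remainder of order $1/n$. At $\beta=\alpha n$, where exact posteriors need no remainder, Gaussian posteriors need at least order $(\log n)/n$.

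\subsection{The exact cost for concurrent priors}

We now solve the problem of $M$ concurrent priors \citep[Section~4.3]{riou} for variational posteriors. Set
\[
\varepsilon_0=\frac1{128\,B\sqrt T}.
\]
The symbol $\asymp$ means equality up to universal constant factors. The proof is in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Let $\M$ contain $M\ge2$ priors.
\begin{enumerate}
\item[(i)] For every family $\F$, we have $\Cost_T(\M,\F)\le\dfrac1{\alpha n}\Psi\Big(\dfrac{\log M}{T+1}\Big)$.
\item[(ii)] Along any sequence of problems in which $\M$ is $\varepsilon_0$-separated for $\F$, $\min\{M,T,B\}\to\infty$ and $\log M=o(TB)$,
\[
\Cost_T(\M,\F)=\frac{1+o(1)}{\alpha n}\,\Psi\Big(\frac{\log M}{T}\Big).
\]
\item[(iii)] If $\M$ is $\varepsilon_0$-separated for $\F$ and $B\ge200$, then for all $M\ge2$ and $T\ge1$,
\[
\Cost_T(\M,\F)\asymp\min\left\{C,\ \frac1{\alpha n}\left(\sqrt{\frac{\log M}{T}}+\frac{\log M}{T}\right)\right\}.
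\]
\end{enumerate}
\end{theorem}

Part (ii) imposes no relation between $n$ and $T$. By (iii), the condition $\log M=o(TB)$ only says that the cost is small compared with the trivial bound $C$.

To interpret the constant, suppose that we want a cost of $x/(\alpha n)$ for a small fixed $x$. Exact posteriors need at most $(\log M)/x$ tasks. Gaussian posteriors need about $2\zeta(2)(\log M)/x^2$ tasks in the worst case, and this number suffices for every family.

\begin{remark}
Neither endpoint of the construction \eqref{eq:PD} attains this cost. Take $\Theta=\{1,\dots,M\}$, and let both $\M$ and $\F$ be the set of point masses.

First, if $\ell=0$ and $\Lambda$ is uniform, averaging over $\Pi_s$ returns the uniform prior. It pays $(\log M)/(\alpha n)$ for every $T$.

Second, consider any meta-learner with values in $\M$, as in \citet{riou}. Let $M=2$, and let the loss vector of a task be $(0,C)$ or $(C,0)$ with probabilities $(1\pm a)/2$, where $a=1/\sqrt{8T}$. By Pinsker's inequality, the laws of the data under the two signs are within total variation $a\sqrt{2T}=1/2$. For one of the signs, the wrong prior is thus chosen with probability at least $1/4$. The cost is at least $aC/4\ge C/(12\sqrt T)$, which is too large by a factor of order $B$.
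\end{remark}

\section{Applications of Theorems~\ref{thm:rem} and~\ref{thm:cost}}\label{sec:appli}

It remains to check the separation condition. We do so for discrete priors and for Gaussian priors.

\subsection{Learning Discrete Priors}

The point masses on a countably infinite set form a separating family, with $\varepsilon=0$. The within-task algorithm is then the maximum a posteriori estimator. Mean-field posteriors give the same cost once the dimension is logarithmic in $M$, $B$ and $T$.

\begin{proposition}
Let $\F$ be the set of product distributions on $\{0,1\}^d$. If $M\ge2$, $0<\varepsilon\le1$ and $d\ge8\log_2(M/\varepsilon)$, then some set of $M$ point masses is $\varepsilon$-separated for $\F$.
\end{proposition}

\begin{proof}
For $d\ge8$, the Varshamov--Gilbert bound gives at least $2^{d/8}$ points at pairwise Hamming distance at least $d/8$ \citep[Lemma~2.9]{tsybakov}. Choose $M$ of them, $x_1,\dots,x_M$, and let $\pi_k=\delta_{x_k}$ and $A_k=\{x_k\}$. Let $\rho$ be a product distribution and let $j\ne k$. Each coordinate on which $x_j$ and $x_k$ differ contributes a factor of at most $1/4$ to $\rho(A_j)\rho(A_k)$. Hence $\rho(A_j)\rho(A_k)\le4^{-d/8}\le(\varepsilon/M)^2$. At most one of the sets therefore has mass greater than $\varepsilon/M$.
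\end{proof}

\subsection{Learning Gaussian Priors}

Let $\Theta=\mathbb R^d$. We assume that $\F$ contains every $\N(\mu,I_d)$, and that each coordinate marginal of each $\rho\in\F$ has a unimodal density. Examples are the nondegenerate Gaussians, with diagonal or full covariance, and the family of all log-concave densities. For $0<\varepsilon\le1$, set
\[
a_\varepsilon=\sqrt{2\log(2d/\varepsilon)},\qquad\Delta_\varepsilon=4da_\varepsilon/\varepsilon.
\]

\begin{proposition}\label{prop:sep}
Every finite set of priors $\N(\mu,I_d)$ with $\mu\in\Delta_\varepsilon\mathbb Z^d$ is $\varepsilon$-separated for $\F$. In particular, $\F$ is separating.
\end{proposition}

The spacing does not depend on the number of priors. This lets us treat the continuous class
\[
\M_H=\{\N(\mu,I_d):\mu\in[-H,H]^d\}.
\]

\begin{proposition}\label{prop:gauss}
Let $B\ge200$, $\Delta=\Delta_{\varepsilon_0}$ and $H\ge\Delta^2$. Then
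\[
\Cost_T(\M_H,\F)\asymp\min\left\{C,\ \frac1{\alpha n}\left(\sqrt{\frac{d\log H}{T}}+\frac{d\log H}{T}\right)\right\}.
\]
If moreover $\min\{T,B\}\to\infty$, $\log H/\log\Delta\to\infty$ and $d\log H=o(TB)$, then
\[
\Cost_T(\M_H,\F)=\frac{1+o(1)}{\alpha n}\,\Psi\Big(\frac{d\log H}{T}\Big).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gauss}. The sets $A_k$ used there are cubes of half-width $a_\varepsilon\ge1$. If $\theta_t^*$ is the center of the best cube, the hard tasks satisfy $R_{P_t}(\theta)-R^*_{P_t}\le C\Vert\theta-\theta_t^*\Vert^2$. They thus meet the three assumptions that \citet{riou} make in their Gaussian application: boundedness, Bernstein's condition and a quadratic upper bound on the excess risk.

\section{Discussion}\label{sec:disc}

\noindent\textbf{Upper and lower bounds in meta-learning.} The PAC-Bayes analyses of \citet{pentina}, \citet{amit} and \citet{rothfuss} control the environment level by general concentration inequalities. Applied to $\R$ with $\M\subseteq\F$, Hoeffding's inequality gives a remainder $\beta C^2/8$ in \eqref{eq:goal} and a cost of order $C\sqrt{(\log M)/T}$. For $\beta\le\alpha n/2$, our remainder is smaller by a factor of order $B^2$. For $T\ge\log M$, our cost is smaller by a factor of order $B$. The generalization bounds of \citet{zakerinia} are fast when the empirical risk is small, which we do not assume. Minimax lower bounds are known for estimating the prior itself \citep{yang} and for estimating the parameter of a new task \citep{lucas}. They do not involve a variational family. \citet{ohn} shows that approximate posteriors keep fast online rates when they track the exact posterior closely enough in Wasserstein distance. In our examples, the exact posterior under a mixture prior has distant modes, which a member of $\F$ cannot cover together.

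\vspace{0.2cm}
\noindent\textbf{Comparison to \citet{riou}.} Under Bernstein's condition, their excess risk bound is for exact posteriors, with a factor $4$ and a meta-level term of order $\KL(\Pi\Vert\Lambda)/T$. Corollary~\ref{cor:risk} holds for every variational family, with a factor $2$ and a term of order $\KL(\Pi\Vert\Lambda)/(nT)$. It adds a dimension-free term $1.14/(\alpha n)$, and it uses exact Gibbs distributions at the meta level, whereas they allow a restricted class there. Their open question is stated for their own estimator. We have addressed its minimax version, in which the estimator is free and the leading constant is one.

\vspace{0.2cm}
\noindent\textbf{Comparison to \citet{vovk} and \citet{audibert}.} The passage from Lemma~\ref{lem:PD} to Theorem~\ref{thm:upper} is the telescoping argument of \citet{barron}, in the general form of \citet[Theorem~3.1]{audibert}. In Audibert's terminology, Lemma~\ref{lem:PD} is a variance inequality with a constant variance function. Theorem~\ref{thm:rem} is analogous to Vovk's description of the achievable constants in prediction with expert advice. Obtaining a sharp constant from many experts with independent losses goes back to \citet{cesa}. Our contribution is to find the optimal way of combining priors and the least favorable tasks for the loss \eqref{eq:loss}, and to prove that they match.

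\vspace{0.2cm}
\noindent\textbf{Origin of the probabilistic tools.} The two Poisson identities in Lemma~\ref{lem:PD} are classical \citep{ruelle,pitman}. The maximum of Gumbel-perturbed scores is widely used for sampling and for estimating partition functions \citep{maddison}, and the function $\phi$ appears in the partition function bounds of \citet{balog}. \citet{li} select a point of a marked Poisson process and encode its index with a power-law code, which is close in spirit to \eqref{eq:twopart}. The restriction $\eta<1$ resembles the inflated penalty used for two-part codes by \citet{barroncover}. Step~3 of Appendix~\ref{app:lower} uses a standard bound from channel resolvability \citep{hayashi}.

\section{Conclusion and open problems}

We determined the worst-case cost of learning a prior for variational posteriors. Poisson--Dirichlet mixtures achieve it for every family, and Gumbel tasks show that it cannot be reduced for Gaussian or high-dimensional mean-field families.

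Three questions remain. The first is whether the term $1.14/(\alpha n)$ in Corollary~\ref{cor:risk} is needed for the prediction risk. The second is the exact cost for losses that are convex in $\theta$, since the loss \eqref{eq:hard} is not. The third is whether the same constant can be reached with high probability over the training tasks.

\appendix

\section{Some Useful Formulas}\label{app:formulas}

\subsection{Donsker and Varadhan's inequality}

For probability distributions $\rho,\pi$ and a $\rho$-integrable function $g$,
\begin{equation}\label{eq:DV}
\E_\rho[g]\le\KL(\rho\Vert\pi)+\log\E_\pi[e^g].
\end{equation}

\subsection{The functions $\phi$ and $\Psi$}

The Weierstrass product for $\Gamma$ gives, for $0\le\eta<1$,
\begin{equation}\label{eq:series}
\phi(\eta)=\sum_{i\ge1}\Big(-\log\Big(1-\frac\eta i\Big)-\frac\eta i\Big)=\sum_{j\ge2}\frac{\zeta(j)}{j}\eta^j.
\end{equation}
Since $\zeta(j)\le\zeta(2)$, this implies \eqref{eq:phi} and $\phi'(\eta)\le\zeta(2)\eta/(1-\eta)$.

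The lower bounds in \eqref{eq:Psi} follow from \eqref{eq:phi} and $\eta<1$. For the upper bound, put $y=\eta/(1-\eta)$. Then $(r+\phi(\eta))/\eta\le r+r/y+\zeta(2)y/2$, and we optimize over $y>0$.

As an infimum of increasing affine functions, $\Psi$ is nondecreasing and concave. It is continuous, with $\Psi(0)=0$. Concavity and \eqref{eq:Psi} give
\begin{equation}\label{eq:scale}
x\Psi(r)\le\Psi(xr)\le2\sqrt x\,\Psi(r)\qquad\text{for }0\le x\le1.
\end{equation}

Let $r_\eta=\eta\phi'(\eta)-\phi(\eta)$ and $v_\eta=\eta^2\phi''(\eta)$. With $x_i=\eta/(i-\eta)$, equation \eqref{eq:series} gives
\[
r_\eta=\sum_{i\ge1}\big(x_i-\log(1+x_i)\big),\qquad v_\eta=\sum_{i\ge1}x_i^2.
\]
Thus $\eta\mapsto r_\eta$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. The derivative of $s\mapsto(r+\phi(s))/s$ is $(r_s-r)/s^2$. Consequently,
\begin{equation}\label{eq:dual}
\Psi(r_\eta)=\frac{r_\eta+\phi(\eta)}{\eta}=\phi'(\eta).
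\end{equation}
Finally, $x-\log(1+x)\ge x^2/(2(1+x))$ for $x\ge0$, and $x_i\le\sqrt{v_\eta}$. Hence $v_\eta\le2r_\eta(1+\sqrt{v_\eta})$, which gives
\begin{equation}\label{eq:var}
\sqrt{v_\eta}\le2r_\eta+\sqrt{2r_\eta}.
\end{equation}

\subsection{Tilted Gumbel distributions}\label{app:tilt}

Let $\nu_\eta$ be the law of $-\log X$, where $X$ has the Gamma distribution with shape $1-\eta$ and rate $1$. Then $\nu_0$ is the standard Gumbel distribution, and
\[
f_\eta(g):=\frac{d\nu_\eta}{d\nu_0}(g)=\exp\big(\eta(g-\gamma)-\phi(\eta)\big).
\]
It follows that $\nu_\eta$ has mean $\gamma+\phi'(\eta)$ and variance $\phi''(\eta)$. Under $\nu_\eta$, the variable $\log f_\eta$ has mean $r_\eta$ and variance $v_\eta$. For $G\sim\nu_0$, we have $\E[G^2]=\gamma^2+\zeta(2)\le2$, so $\E|G|\le3/2$.

Let $0<\eta<1$. The product of a standard exponential variable and an independent $\mathrm{Beta}(1-\eta,\eta)$ variable is Gamma with shape $1-\eta$. Therefore $\nu_\eta$ is the law of $G+J$, where $G\sim\nu_0$ and $J\ge0$ is independent of $G$. Put $\kappa=\E[J]=\phi'(\eta)$. Then $\kappa=\sum_ib_i$, where $b_i=(i-\eta)^{-1}-i^{-1}$, and
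\[
\mathrm{Var}(J)=\phi''(\eta)-\phi''(0)=\sum_{i\ge1}b_i\Big(b_i+\frac2i\Big)\le\kappa^2+2\kappa.
\]
In particular, $\E[J^2]\le2\kappa(1+\kappa)$.

\subsection{The effect of bounding the loss}

The function $h$ in \eqref{eq:hard} satisfies, for almost every $g$,
\begin{equation}\label{eq:hprime}
0\le1-h'(g)\le\frac{2+4|g|}{B}.
\end{equation}
This is immediate if $B\le2$ or $|g|\ge B/4$. Otherwise $1+e^{g+B/2}\le1+e^{3B/4}<e^B$, so
\[
1-h'(g)=(1+e^{g+B/2})^{-1}\le e^{-B/4}\le2/B.
\]
Integrating \eqref{eq:hprime} from $G$ to $G+J$ and using independence gives
\begin{equation}\label{eq:gap}
\E_{\nu_\eta}[h]-\E_{\nu_0}[h]\ge\kappa-\frac{\kappa(2+4\E|G|)+2\E[J^2]}{B}\ge\kappa-\frac{12\kappa(1+\kappa)}{B}.
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Introduce an independent task $T+1$. For $0\le s\le T+1$, let
\[
V_s=\E_{\pi\sim\Lambda}\Big[\exp\Big(-\beta\sum_{t\le s}\Rhat_t(\pi)\Big)\Big],
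\]
so that $V_0=1$. The sample $\mathcal S_{s+1}$ is independent of $\Pi_s$. Lemma~\ref{lem:PD} therefore gives
\begin{align*}
\E[\R(\hat\pi)]&=\frac1{T+1}\sum_{s=0}^T\E\,\E_{\pi\sim\PD_\eta(\Pi_s)}[\Rhat_{s+1}(\pi)]\\
&\le\frac1{\beta(T+1)}\sum_{s=0}^T\E\Big[\log\frac{V_s}{V_{s+1}}\Big]+\frac{\phi(\eta)}\beta
=\frac{\E[-\log V_{T+1}]}{\beta(T+1)}+\frac{\phi(\eta)}\beta.
\end{align*}
By \eqref{eq:DV}, every fixed $\Pi$ satisfies
\[
-\log V_{T+1}\le\beta\sum_{t=1}^{T+1}\E_{\pi\sim\Pi}[\Rhat_t(\pi)]+\KL(\Pi\Vert\Lambda).
\]
Taking expectations and then the infimum over $\Pi$ proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the loss \eqref{eq:hard}. Let $Q_0=\nu_0^{\otimes M}$. In the environment $Q_0$, Lemma~\ref{lem:max} gives $\R(\pi)-\R(\pi_1)\ge-2\varepsilon C$ for every prior $\pi$. This proves the theorem when $\tau\ge1/6$. From now on, we assume $\tau<1/6$.

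\vspace{0.2cm}
\noindent\textbf{Step 1: the environments.} Let $m=\lceil\tau T\rceil$ and $N=T+m$. Since $\tau T\ge T^{5/6}\ge1$, we have $m\le2\tau T$. Choose $\eta$ such that $r_\eta=(\log M)/N$, and put $\kappa=\phi'(\eta)$. By \eqref{eq:dual} and \eqref{eq:scale},
\begin{equation}\label{eq:kappa}
(1-2\tau)\Psi(r)\le\frac TN\Psi(r)\le\kappa\le\Psi(r).
\end{equation}
Let $Q_k$ be obtained from $Q_0$ by replacing its $k$-th factor with $\nu_\eta$. Draw $K$ uniformly from $\{1,\dots,M\}$, and draw the task vectors $z^1,z^2,\dots$ independently from $Q_K$. Let $p^s$ be the posterior distribution of $K$ given $z^1,\dots,z^s$. The conditional law of $z^{s+1}$ is then $\bar Q_s=\sum_kp^s_kQ_k$. Define
\[
I_s=\E[\KL(\bar Q_s\Vert Q_0)].
\]

\vspace{0.2cm}
\noindent\textbf{Step 2: the gain of a meta-learner is controlled by $I_T$.} Fix a meta-learner, and let $w=w(\hat\pi)$ be the vector from Lemma~\ref{lem:max}. Condition on the training tasks and on the internal randomness of the meta-learner. Then $w$ is fixed, and the new task has law $\bar Q_T$.

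By Appendix~\ref{app:tilt}, we can couple $z\sim Q_0$ and $z'\sim\bar Q_T$ so that $z'\ge z$ coordinatewise. To do so, add $J$ to one coordinate of $z$, chosen independently according to $p^T$. The functions $G_w$ and $h$ are nondecreasing and $h$ is $1$-Lipschitz, so
\[
h(G_w(z'))-h(G_w(z))\le G_w(z')-G_w(z).
\]
Since $G_w(z)\sim\nu_0$, this and \eqref{eq:DV} give, for every $0<s<1$,
\[
\E_{\bar Q_T}[h(G_w)]-\E_{\nu_0}[h]\le\E_{\bar Q_T}[G_w-\gamma]\le\frac{\KL(\bar Q_T\Vert Q_0)+\phi(s)}{s}.
\]
Take the infimum over $s$, and then remove the conditioning. Lemma~\ref{lem:max} and the concavity of $\Psi$ yield
\[
\E[U(\hat\pi,z^{T+1})]\le\E_{\nu_0}[h]+\Psi(I_T)+\varepsilon B.
\]
On the other hand, $\E[U(\pi_K,z^{T+1})]\ge\E_{\nu_\eta}[h]-\varepsilon B$. The worst case over the environments $Q_k$ is at least the average over $K$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:bayes}
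\alpha n\,\Cost_T(\M,\F)\ge\kappa-\frac{12\kappa(1+\kappa)}{B}-\Psi(I_T)-2\varepsilon B.
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Step 3: $I_T$ is small.} The sequence $(p^s)$ is a martingale, and $p\mapsto\KL(\sum_kp_kQ_k\Vert Q_0)$ is convex. Therefore $I_s$ is nondecreasing in $s$. By the chain rule,
\[
D:=\KL\Big(\frac1M\sum_{k=1}^MQ_k^{\otimes N}\,\Big\Vert\,Q_0^{\otimes N}\Big)=\sum_{s=0}^{N-1}I_s\ge mI_T.
\]
Let $L_k=\sum_{t=1}^N\log f_\eta(z^t_k)$, and write $\E_1$ for expectation under $Q_1^{\otimes N}$. Under this law, the $L_k$ are independent and $\E_1[e^{L_k}]=1$ for $k\ne1$. Symmetry, followed by Jensen's inequality conditionally on $L_1$, gives
\[
D=\E_1\log\Big(\frac1M\sum_ke^{L_k}\Big)\le\E_1\log\Big(1+\frac{e^{L_1}}M\Big)\le\log2+\E_1[(L_1-\log M)_+].
\]
The variable $L_1$ has mean $Nr_\eta=\log M$ and variance $Nv_\eta$. The last expectation is thus at most $\frac12\sqrt{Nv_\eta}$. By \eqref{eq:var},
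\[
\frac{D}{\log M}\le\frac{\log2}{\log M}+\frac1{\sqrt N}+\frac1{\sqrt{2\log M}}\le\Big(\log2+1+\frac1{\sqrt2}\Big)\tau^3\le\frac52\tau^3.
\]
Since $m\ge\tau T$, we obtain $I_T\le\frac52\tau^2r$. As $\frac52\tau^2\le1$, inequality \eqref{eq:scale} gives $\Psi(I_T)\le4\tau\Psi(r)$.

Substituting this bound and \eqref{eq:kappa} into \eqref{eq:bayes} proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rem}}\label{app:rem}

The upper bound is Theorem~\ref{thm:upper}.

For the lower bound, let $\Rem$ have the property that defines $\Rem^*(\beta)$. Taking $\Lambda$ uniform and $\Pi$ a point mass shows that
\[
\Cost_T(\M,\F)\le\frac{\log M}{\beta T}+\Rem
\]
for every $T$ and every set of $M$ priors. Apply Theorem~\ref{thm:lower} with $M=\lceil e^{r_\eta T}\rceil$ and $\varepsilon=1/T$, and let $T\to\infty$ with $n$ fixed. Using \eqref{eq:dual}, we get
\[
\alpha n\,\Rem\ge\phi'(\eta)-\frac{r_\eta}\eta-\frac{12\phi'(\eta)(1+\phi'(\eta))}{B}
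=\frac{\phi(\eta)}\eta-\frac{12\phi'(\eta)(1+\phi'(\eta))}{B}.
\]
The inequality $\phi'(\eta)\le\zeta(2)\eta/(1-\eta)$ and \eqref{eq:phi} imply
\[
\phi'(\eta)\le\frac2{1-\eta}\cdot\frac{\phi(\eta)}{\eta},\qquad1+\phi'(\eta)\le\frac2{1-\eta}.
\]
This proves the first claim.

Now let $\beta\ge\alpha n$ and $B>100$, and put $\eta'=1-10/\sqrt B$. The function $\Rem^*$ is nondecreasing, so the first claim gives
\[
\Rem^*(\beta)\ge\Rem^*(\eta'\alpha n)\ge\frac{\phi(\eta')}{2\alpha n}.
\]
The term $i=1$ in \eqref{eq:series} shows that $\phi(\eta')\ge\frac12\log B-\log10-1\ge\frac12(\log B-7)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Let $r=(\log M)/T$.

\vspace{0.2cm}
\noindent\textbf{Part (i).} Apply Theorem~\ref{thm:upper} with $\Lambda$ uniform and $\Pi$ a point mass. The cost is at most
\[
\frac1{\alpha n}\cdot\frac{(\log M)/(T+1)+\phi(\eta)}{\eta}.
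\]
It remains to optimize over $\eta$. The optimal value depends only on $M$ and $T$.

\vspace{0.2cm}
\noindent\textbf{Part (ii).} In Theorem~\ref{thm:lower}, we have $\tau\to0$. By \eqref{eq:Psi}, we also have $(1+\Psi(r))/B\to0$ and $2\varepsilon_0B=1/(64\sqrt T)=o(\Psi(r))$. The lower bound therefore matches (i).

\vspace{0.2cm}
\noindent\textbf{Part (iii).} The upper bound follows from (i), \eqref{eq:Psi} and the fact that $0\le\R\le C$ on $\M$. For the lower bound, set $u=24^6$ and consider two cases.

\vspace{0.2cm}
\noindent\emph{First case: $\log M>u$.} Let $T'=\max\{T,u,\lceil200(\log M)/B\rceil\}$ and $r'=(\log M)/T'$. Then
\[
\frac1{2T}\le\min\Big\{\frac ru,\frac B{400}\Big\}\le r'\le\frac B{200}.
\]
By \eqref{eq:Psi}, $1/\sqrt T\le\Psi(r')\le2r'+1$. In Theorem~\ref{thm:lower} with $T'$ tasks, each of the two error terms in parentheses is thus at most $1/4$. Since the cost is nonincreasing in $T$,
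\[
\alpha n\,\Cost_T(\M,\F)\ge\frac{\Psi(r')}2-\frac1{64\sqrt T}\ge\frac{\Psi(r')}4\ge\frac14\min\Big\{\frac{\Psi(r)}u,\frac B{400}\Big\}.
\]

\vspace{0.2cm}
\noindent\emph{Second case: $\log M\le u$.} By \eqref{eq:scale}, $\Psi(r)\le2\Psi(u)/\sqrt T$. It therefore suffices to prove that $\alpha n\,\Cost_T(\M,\F)\ge1/(64\sqrt T)$.

Use the loss \eqref{eq:hard}. Put $\sigma(z)=\mathrm{sign}(z_1-z_2)$ and $a=1/(8\sqrt T)$. Choose one of the two environments $dQ_\pm=(1\pm a\sigma)\,dQ_0$ uniformly at random. We compare with $\pi_1$ under $Q_+$ and with $\pi_2$ under $Q_-$. By symmetry and Lemma~\ref{lem:max}, the expected gain of this comparator is at least
\[
\E_{\nu_0}[h]+\frac a2\,\E_{Q_0}|h(z_1)-h(z_2)|-\varepsilon B.
\]
We have $\E_{Q_0}|z_1-z_2|=2(\E_{Q_0}[\max\{z_1,z_2\}]-\gamma)=2\log2$. Integrating \eqref{eq:hprime} between $z_1$ and $z_2$ gives
\[
\E_{Q_0}|h(z_1)-h(z_2)|\ge2\log2-\frac{\E_{Q_0}[2|z_1-z_2|+2z_1^2+2z_2^2]}{B}\ge2\log2-\frac{11}B\ge1.
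\]

Given the training tasks, the new task has density $1+ab\sigma$ with respect to $Q_0$, where $b$ is the posterior mean of the sign of the environment. The quantity $\E|b|$ is the total variation distance between $Q_+^{\otimes T}$ and $Q_-^{\otimes T}$. Since $\KL(Q_\pm\Vert Q_0)\le a^2$, Pinsker's inequality and the triangle inequality give $\E|b|\le a\sqrt{2T}$. Under $Q_0$, the variable $\sigma$ is centered, and $h(G_w)$ has variance at most $\zeta(2)$ because $h$ is $1$-Lipschitz. By Lemma~\ref{lem:max} and the Cauchy--Schwarz inequality, the expected gain of any meta-learner is at most
\[
\E_{\nu_0}[h]+a\sqrt{\zeta(2)}\,\E|b|+\varepsilon B\le\E_{\nu_0}[h]+2a^2\sqrt T+\varepsilon B.
\]
With $\varepsilon=\varepsilon_0$, the difference of the two gains is at least $a/2-2a^2\sqrt T-2\varepsilon_0B=1/(64\sqrt T)$. \hfill$\blacksquare$

\section{Application to the Gaussian Case}\label{app:gauss}

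\subsection{Proof of Proposition~\ref{prop:sep}}

Write $a=a_\varepsilon$ and $\Delta=\Delta_\varepsilon\ge4a$. The cubes $A_\mu=\mu+[-a,a]^d$, for $\mu\in\Delta\mathbb Z^d$, are disjoint. The prior $\N(\mu,I_d)$ gives $A_\mu$ a mass of at least $1-2de^{-a^2/2}=1-\varepsilon$.

Let $f$ be a unimodal density on $\mathbb R$, and let $j_0\Delta$ be a point of $\Delta\mathbb Z$ closest to a mode of $f$. For $j>j_0$, the density is nonincreasing on $[(j-\frac12)\Delta,\,j\Delta+a]$. Hence
\[
\int_{j\Delta-a}^{j\Delta+a}f\le\frac{2a}{\Delta/2+a}\int_{(j-1/2)\Delta}^{j\Delta+a}f\le\frac{4a}{\Delta}\int_{(j-1/2)\Delta}^{(j+1/2)\Delta}f.
\]
By symmetry, the final bound also holds for $j<j_0$. The intervals $[j\Delta-a,j\Delta+a]$ with $j\ne j_0$ therefore have total mass at most $4a/\Delta=\varepsilon/d$.

Apply this to each coordinate marginal of $\rho\in\F$. The $d$ indices $j_0$ determine one cube. By a union bound, all the other cubes together have $\rho$-mass at most $\varepsilon$. This implies the separation condition for every finite set of cubes. \hfill$\blacksquare$

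\subsection{Proof of Proposition~\ref{prop:gauss}}

The class $\M_H$ contains $M=(2\lfloor H/\Delta\rfloor+1)^d$ priors with means in $\Delta\mathbb Z^d$, and
\[
d\log(H/\Delta)\le\log M\le d\log H.
\]
These priors are $\varepsilon_0$-separated by Proposition~\ref{prop:sep}. Both lower bounds follow from Theorem~\ref{thm:cost}, inequality \eqref{eq:scale} and the monotonicity of the cost in $\M$.

For the upper bounds, divide $[-H,H]$ into $\lceil2H\sqrt T\rceil$ equal intervals. The resulting product grid has mesh at most $1/\sqrt T$ and at most $(4H\sqrt T)^d\le(H\Delta)^d$ points. Given $\mu\in[-H,H]^d$, round each coordinate at random to a neighboring grid value, without bias. The rounded vector $\mu'$ satisfies $\E[\mu']=\mu$ and $\E\Vert\mu'-\mu\Vert^2\le d/(4T)$.

If $\KL(\rho\Vert\N(\mu,I_d))$ is finite, then $\rho$ has a finite mean, and
\[
\KL(\rho\Vert\N(\mu',I_d))=\KL(\rho\Vert\N(\mu,I_d))+\tfrac12\Vert\mu'-\mu\Vert^2-\langle\E_\rho[\theta]-\mu,\ \mu'-\mu\rangle.
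\]
Average over $\mu'$, and then take the infimum over $\rho\in\F$ in \eqref{eq:loss}. This gives
\[
\E_{\mu'}[\R(\N(\mu',I_d))]\le\R(\N(\mu,I_d))+\frac{d}{8\alpha nT}.
\]
The best prior on the grid is therefore within $d/(8\alpha nT)$ of the infimum over $\M_H$. By Theorem~\ref{thm:cost}(i),
\[
\alpha n\,\Cost_T(\M_H,\F)\le\Psi\Big(\frac{d\log(H\Delta)}T\Big)+\frac d{8T}
\le\Big(1+\frac{\log\Delta+1/8}{\log H}\Big)\Psi\Big(\frac{d\log H}T\Big).
\]
The last step uses \eqref{eq:scale} and $\Psi(r)\ge r$. Together with the trivial bound $\Cost_T(\M_H,\F)\le C$, this proves both upper bounds. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2016)]{alquier} P.~Alquier, J.~Ridgway and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Amit and Meir(2018)]{amit} R.~Amit and R.~Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. In \emph{ICML}, 2018.

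\bibitem[Audibert(2009)]{audibert} J.-Y.~Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 37(4), 2009.

\bibitem[Balog et~al.(2017)]{balog} M.~Balog, N.~Tripuraneni, Z.~Ghahramani and A.~Weller. Lost relatives of the Gumbel trick. In \emph{ICML}, 2017.

\bibitem[Barron(1987)]{barron} A.~Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem[Barron and Cover(1991)]{barroncover} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4), 1991.

\bibitem[Baxter(2000)]{baxter} J.~Baxter. A model of inductive bias learning. \emph{Journal of Artificial Intelligence Research}, 12, 2000.

\bibitem[Catoni(2004)]{catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

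\bibitem[Cesa-Bianchi et~al.(1997)]{cesa} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire and M.~Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44(3), 1997.

\bibitem[Hayashi(2006)]{hayashi} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Transactions on Information Theory}, 52(4), 2006.

\bibitem[Kingman(1993)]{kingman} J.~F.~C.~Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem[Li and El~Gamal(2018)]{li} C.~T.~Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

\bibitem[Lucas et~al.(2020)]{lucas} J.~Lucas, M.~Ren, I.~Kameni, T.~Pitassi and R.~Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140, 2020.

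\bibitem[Maddison et~al.(2014)]{maddison} C.~Maddison, D.~Tarlow and T.~Minka. A* sampling. In \emph{NeurIPS}, 2014.

\bibitem[Ohn(2026)]{ohn} I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

\bibitem[Pentina and Lampert(2014)]{pentina} A.~Pentina and C.~Lampert. A PAC-Bayesian bound for lifelong learning. In \emph{ICML}, 2014.

\bibitem[Pitman and Yor(1997)]{pitman} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Annals of Probability}, 25(2), 1997.

\bibitem[Riou et~al.(2023)]{riou} C.~Riou, P.~Alquier and B.-E.~Ch\'erief-Abdellatif. Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709, 2023. Published in \emph{Journal of Machine Learning Research}, 26(2):1--60, 2025. Statements and numbering refer to the arXiv version.

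\bibitem[Rothfuss et~al.(2021)]{rothfuss} J.~Rothfuss, V.~Fortuin, M.~Josifoski and A.~Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. In \emph{ICML}, 2021.

\bibitem[Ruelle(1987)]{ruelle} D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Communications in Mathematical Physics}, 108, 1987.

\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vovk(1998)]{vovk} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56(2), 1998.

\bibitem[Yang et~al.(2015)]{yang} L.~Yang, S.~Hanneke and J.~Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. arXiv:1505.05231, 2015.

\bibitem[Zakerinia and Lampert(2025)]{zakerinia} H.~Zakerinia and C.~Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496, 2025.

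\end{thebibliography}

\end{document}
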